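# Autonomous Neural ODEs are Universal for Continuous Flows Exactly Outside Dimensions Four and Five

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single autonomous Neural ODE cannot approximate a typical homeomorphism of $[0,1]^d$, and the known obstruction uses only the group law of a flow. We ask whether autonomous Neural ODEs can approximate every target that does obey this law, that is, every time-one map of a continuous flow. We show that they can if and only if $d\notin\{4,5\}$.

We first prove an impossibility theorem. In dimensions four and five, the time-one maps of Lipschitz vector fields are nowhere dense among the time-one maps of continuous flows. In dimension five the obstruction comes from gauge theory on $4$-manifolds with a periodic end. In every other dimension, we show that one ReLU vector field approximates any given continuous flow, uniformly in space and over any bounded time interval. This follows from a theorem in topological dynamics: on every smooth manifold of dimension $d\neq4,5$, smooth flows are dense in the compactly supported continuous flows. No assumption is made on recurrence, on fixed points or on cross-sections. Finally, lifting to dimension six restores universality in the two exceptional dimensions.

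**Keywords:** Neural ODEs; Universal Approximation; Continuous Flows; Flowability; Smoothing Theory; Four-Manifolds.

**MSC (2020):** 37C10, 37B02, 41A30, 57R10, 57K40.

## 1 Introduction

A flow-based generative model turns noise into data by following one or more vector fields. Rouhvarzi and Kratsios (2025) study these models in the group $\mathcal H_d([0,1]^d)$ of homeomorphisms of $\mathbb R^d$ that fix every point outside $[0,1]^d$, with the uniform distance $d_\infty$. They show that *non-incremental* generators, which follow a single autonomous field, are nowhere dense when $d>1$. They also show that *incremental* generators, which compose several such flows, are universal when $d\ge5$.

Two notions of flow occur in that work. Its generators solve differential equations with Lipschitz right-hand sides. Its impossibility proof, like that of Bonomo and Varandas (2020), uses only continuity and the identity
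$$\phi^{s+t}=\phi^s\circ\phi^t. \tag{1}$$
There are therefore three nested classes of time-one maps,
$$\mathrm{NODE}_d\subseteq \mathrm{Flow}_d\subseteq \mathrm{CFlow}_d, \tag{2}$$
coming from ReLU fields, from Lipschitz fields, and from arbitrary continuous solutions of (1). The first two have the same closure, by Grönwall's inequality. If the third has that closure too, then the weakness of a non-incremental generator is due entirely to autonomy. If not, using a vector field has a cost of its own.

> **Question 1.** *Can a non-incremental generator approximate every target that is itself autonomous?*

The usual tools do not decide this. A continuous flow need not have a velocity, so there is no vector field to approximate. For $d\ne4$ one can approximate each $\phi^t$ by a diffeomorphism (Munkres, 1960; Connell, 1963; Müller, 2014), but doing so destroys (1). Nor can one always change coordinates: Chewning (1974) constructed a flow on $\mathbb R^4$ that is not topologically equivalent to any differential system.

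The closest positive result we know is that of Gutiérrez (1986): every continuous flow on a compact surface is topologically equivalent to a $C^1$ flow. The case $d\le2$ of Question 1 should therefore be regarded as known. Pardon (2021) answers the analogous question for finite groups acting on $3$-manifolds. Zhang et al. (2020) and Liu et al. (2026) give obstructions to approximating general maps by autonomous Neural ODEs. We know of no earlier answer to Question 1 in any dimension $d\ge3$.

### 1.1 Main Contributions

Our first result (Theorem 1) shows that the answer is negative for $d=4,5$, and for an open dense set of autonomous targets. It assumes closeness only at time one, so the trajectories of the approximating flow are unrestricted.

Our second result (Theorem 3) shows that the answer is positive in every other dimension. Here whole trajectories are approximated. We deduce it from the density of smooth flows in continuous flows on arbitrary manifolds of these dimensions (Theorem 4).

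### 1.2 Secondary Contributions

Section 4 describes the closure of the non-incremental generators without reference to differential equations. It also shows that in dimension five incremental generation is needed even for autonomous targets, and that lifting removes both exceptions.

## 2 Preliminaries

### 2.1 Background

The results that we quote from manifold topology are stated in Appendix C and labelled (C1)–(C8).

#### 2.1.1 Continuous Flows and Neural ODEs

A **continuous flow** on a manifold $M$ is a continuous map $(t,x)\mapsto\phi^t(x)$ on $\mathbb R\times M$ satisfying (1) and $\phi^0=\mathrm{id}$. It is **supported** in a set if it fixes every point outside that set.

We write $\mathrm{CFlow}_d$ for the set of maps $\phi^1$, where $\phi$ is a continuous flow on $\mathbb R^d$ supported in $[0,1]^d$. For a Lipschitz field $V$, its time-$t$ map is $\mathrm{Flow}(tV)$. The class $\mathrm{Flow}_d$ consists of the maps $\mathrm{Flow}(V)$ with $V$ Lipschitz and zero outside $[0,1]^d$. It contains the Neural ODEs on the cube of every width, depth and Lipschitz activation. The subclass $\mathrm{NODE}_d$ is obtained by requiring $V$ to be a ReLU multilayer perceptron (MLP).

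#### 2.1.2 Cross-Sections and Resolutions

A set $\Sigma\subset M$ is a **cross-section** if, for some $\tau>0$, the map $(u,t)\mapsto\phi^t(u)$ is a homeomorphism of $\Sigma\times(-\tau,\tau)$ onto an open set. That open set is a **flow box**.

**Example 1 (Wild Cross-Sections).** For every $d\ge4$ there are spaces $\Sigma$ that are not manifolds although $\Sigma\times\mathbb R\cong\mathbb R^d$ (Daverman, 1986). Translation in the second factor is a continuous flow on $\mathbb R^d$ with cross-section $\Sigma$. This is the mechanism behind the example of Chewning (1974).

A nonempty compact metric space is **cell-like** if every map from it to an absolute neighbourhood retract (ANR) is null-homotopic. Contractible compacta are cell-like. A map is cell-like if it is proper and all its fibres are cell-like. A **resolution** of a space is a cell-like map onto it from a topological manifold of the same dimension.

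### 2.2 Notation

- Smooth means $C^\infty$. Manifolds have no boundary unless we say otherwise.
- $\phi^I(A)=\{\phi^t(x):t\in I,\ x\in A\}$.
- To approximate a map **finely** is to approximate it within any prescribed positive continuous function.

We use one observation repeatedly. If a homeomorphism of an open set $G$ moves each $x$ by at most half the distance from $x$ to the complement of $G$, then it extends by the identity to a homeomorphism of the whole space.

## 3 Main Results

### 3.1 Negative Results: Dimensions Four and Five

**Theorem 1 (Neural ODEs are Not Universal Among Flows).** *Let $d\in\{4,5\}$. Then $\mathrm{Flow}_d$, and hence $\mathrm{NODE}_d$, is nowhere dense in $\mathrm{CFlow}_d$.*

Theorem 1 follows from a local obstruction, which can be inserted into any flow by a small perturbation.

**Theorem 2 (Flows that Resist Smoothing).** *Let $d\in\{4,5\}$. There is a continuous flow $\phi_*$ supported in $[0,1]^d$ with the following property. If a compactly supported continuous flow $\phi$ on $\mathbb R^d$ agrees with $\phi_*$ on $[0,1]^d$, then*
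$$\inf_V\, d_\infty\big(\phi^1,\mathrm{Flow}(V)\big)>0,$$
*where $V$ ranges over all compactly supported Lipschitz vector fields.*

The proof rests on the fact that a closed cross-section of $\phi$ survives, up to homotopy, as a smooth manifold of orbits of any approximating smooth flow. In dimension four we take a cross-section that has no smooth embedding in $\mathbb R^4$.

In dimension five we use two cross-sections, $\#_{16}(S^2\times S^2)$ and $S^3\times S^1$. Each is smoothable. However, the flow identifies a neck of the first with a neck of the second, and an approximating flow would smooth both compatibly. Cutting and regluing along the neck would then give a $4$-manifold forbidden by a theorem of Taubes (1987). Taubes used periodic ends built from matching necks to distinguish exotic copies of $\mathbb R^4$, and Meniño Cotón and Schweitzer (2018) applied his theorem to leaves of foliations.

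### 3.2 Positive Results: All Other Dimensions

**Theorem 3 (Universal Approximation of Continuous Flows).** *Let $d\notin\{4,5\}$, and let $\phi$ be a continuous flow supported in $[0,1]^d$. For all $T,\varepsilon>0$ there is a ReLU MLP $\Phi:\mathbb R^d\to\mathbb R^d$, compactly supported in $(0,1)^d$, such that*
$$\sup_{0\le t\le T}d_\infty\big(\phi^t,\mathrm{Flow}(t\Phi)\big)<\varepsilon .$$

Its topological content is the following statement.

**Theorem 4 (Smooth Flows are Dense).** *Let $M$ be a connected complete Riemannian manifold of dimension $d\notin\{4,5\}$, and let $\phi$ be a compactly supported continuous flow on $M$. Let $\Omega$ be the open set of points that are not fixed by the flow. For every $\varepsilon>0$ there is a smooth vector field $V$, compactly supported in $\Omega$, such that*
$$\sup_{0\le t\le1}d_\infty\big(\phi^t,\mathrm{Flow}(tV)\big)<\varepsilon .$$

A non-manifold point of a cross-section recurs along its whole orbit, so no perturbation inside one flow box can remove it. We therefore cut all orbits along a sparse family of cross-sections. The space of cut orbits may be non-Hausdorff, but it can be resolved and smoothed one chart at a time. This gives a smooth field away from the cuts. Each cut is then enclosed in a thin cobordism, across which the field extends by the controlled $h$-cobordism theorem. Errors do not accumulate, because the number of cuts met in unit time is bounded before the accuracy is chosen.

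## 4 Implications: The Reach of Non-Incremental Generation

The continuous flows supported in the cube are exactly the continuous one-parameter subgroups of $\mathcal H_d([0,1]^d)$.

**Corollary 5 (Intrinsic Description of the Closure).** *The closure of $\mathrm{NODE}_d$ in $\mathcal H_d([0,1]^d)$ equals the closure of the union of all continuous one-parameter subgroups if and only if $d\notin\{4,5\}$.*

In dimension five, the failure cannot be blamed on a shortage of diffeomorphisms.

**Corollary 6 (Autonomous Targets that Need Incremental Generation).** *There is an open dense subset of $\mathrm{CFlow}_5$ whose elements are uniform limits of compositions of ReLU Neural ODEs, but are not uniform limits of single ones.*

Rouhvarzi and Kratsios (2025) use a linear lifting to represent maps at time one. A lifting also recovers entire trajectories.

**Corollary 7 (Lifting Restores Universality).** *Let $d\in\{4,5\}$ and put $\iota(x)=(x,\tfrac12,\dots,\tfrac12)\in\mathbb R^6$ for $x\in\mathbb R^d$. For every continuous flow $\phi$ supported in $[0,1]^d$ and all $T,\varepsilon>0$, there is a ReLU MLP $\Phi$, compactly supported in $(0,1)^6$, such that*
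$$\sup_{0\le t\le T}\ \sup_{x\in\mathbb R^d}\big\|\mathrm{Flow}(t\Phi)(\iota(x))-\iota(\phi^t(x))\big\|<\varepsilon .$$

## 5 Conclusion

Outside dimensions four and five, autonomy is the only limit on what a single Neural ODE can approximate. In those two dimensions, being generated by a vector field is a further restriction, and it excludes most autonomous targets. Our positive result is qualitative: it gives no bound on the size of the network.

## Appendix A. Proof of the Negative Result

By mollification and Grönwall's inequality, it suffices to prove Theorem 2 for smooth $V$. Throughout this appendix, $\phi$ is a compactly supported continuous flow on $\mathbb R^d$, $\psi$ is the flow of a smooth compactly supported field, and $f=\psi^1$.

The phrase "for $f$ close to $\phi^1$" refers to a bound on $d_\infty(f,\phi^1)$ that does not depend on $\psi$. If $f\to\phi^1$ uniformly, then $f^n\to\phi^n$ uniformly for each $n\in\mathbb Z$.

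### A.1 What the Time-One Map Determines

**Lemma 8 (Invariance of Basins).** *Let $U$ be a bounded open set with $f(\overline U)\subset U$. Then the sets*
$$\mathcal B(U)=\bigcup_{n\ge0}f^{-n}(U),\qquad \mathcal A(U)=\bigcap_{n\ge0}f^n(\overline U)$$
*are invariant under every $\psi^t$. If $U$ and $U'$ are two disjoint such sets, then no $\psi$-orbit meets both $\mathcal B(U)$ and $\mathcal B(U')$.*

**Proof.** By compactness, $\psi^t(f(\overline U))\subset U$ for small $|t|$. Since $\psi^t$ commutes with $f$, it follows that $\psi^t(f^{n+1}(\overline U))\subset f^n(U)$ for all $n\in\mathbb Z$. This gives invariance for small $|t|$, and hence for all $t$. Disjoint forward-invariant sets have disjoint basins. ∎

Call a bounded open set $U$ **trapping** if $\phi^t(\overline U)\subset U$ for all $t>0$. A **closed section** is a closed connected topological $(d-1)$-manifold that is the boundary of a trapping set.

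**Lemma 9 (Persistence of Closed Sections).** *Let $Z$ be a closed section. For $f$ close to $\phi^1$, there is a $\psi$-invariant open set $D\supset Z$ such that:*

1. *the orbit space $Z'=D/\psi$ is a closed smooth manifold, and $D$ is diffeomorphic to $Z'\times\mathbb R$;*
2. *the map $\alpha_Z:Z\to Z'$ sending a point to its $\psi$-orbit is a homotopy equivalence. In particular, it has degree $\pm1$ and is onto.*

**Proof.** Let $Z=\partial U$ with $U$ trapping, and put $U_a=\phi^a(U)$. The map $(z,t)\mapsto\phi^t(z)$ is injective on $Z\times\mathbb R$, so it is an open embedding by invariance of domain. In these coordinates, $U_a\setminus\overline{U_b}=Z\times(a,b)$ for $a<b$.

Put $D=\mathcal B(U)\setminus\mathcal A(U)$. For $f$ close to $\phi^1$ we have
$$f(\overline U)\subset U,\qquad Z\times[-3,3]\subset D,\qquad U_2\subset f(U_{1/2}),\qquad f^{-1}(U_{-1/2})\subset U_{-2}.$$
By Lemma 8, $D$ is $\psi$-invariant. It is the increasing union of the open sets $D_n=f^{-n}(U)\setminus f^n(\overline U)$. It is also covered by the $f$-translates of the compact set $\overline U\setminus f(U)$.

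Thus $f$ generates a proper cocompact action of $\mathbb Z$ on $D$. The action of $\mathbb R$ is then proper and cocompact too. It is free, since $\mathbb R$ has no nontrivial compact subgroup. So $D\to Z'$ is a smooth principal $\mathbb R$-bundle, and such a bundle is trivial. This proves (1).

For (2), slide along the lines $\{z\}\times\mathbb R$ to obtain a homeomorphism $g$, compactly supported in $Z\times(0,3)$, with $g(U_{1/2})=U_2$. Set
$$G_n=(f^{n-1}gf^{1-n})\circ\cdots\circ(fgf^{-1})\circ g .$$
This homeomorphism is supported in $D\cap U$, and by induction $G_n(U_{1/2})\subset f^n(U_{1/2})$. Symmetrically, there is a homeomorphism $G_n'$ supported in $D\setminus\overline U$ with $G_n'(U_{-1/2})\supset f^{-n}(U_{-1/2})$.

The composition $G_nG'_n$ fixes $Z$ and carries $Z\times(-\frac12,\frac12)$ onto a subset of $D$ containing $D_n$. Hence every compact subset of $D$ lies in an open subset of $D$ that deformation retracts onto $Z$. By Whitehead's theorem, $Z\hookrightarrow D$ is a homotopy equivalence. So is $D\to Z'$. ∎

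### A.2 Dimension Four

**Proof of Theorem 2 for $d=4$.** Let $\Pi$ be the Poincaré homology sphere. By (C7), $\Pi\times\mathbb R$ embeds as an open subset of $(0,1)^4$. Orient the second factor toward the bounded side of $\Pi\times\{0\}$. Let $\phi_*$ move that coordinate by $\dot t=g(t)$, where $g\geq0$ is smooth, compactly supported and positive at $0$. Then $\Pi\times\{0\}$ is a closed section.

Suppose that $f$ is close to $\phi^1$. Lemma 9 gives a smooth closed $3$-manifold $Z'\simeq\Pi$ that embeds smoothly in $\mathbb R^4$. By Perelman's elliptization theorem (Morgan and Tian, 2007), $Z'$ is diffeomorphic to $\Pi$. So $\Pi$ bounds a smooth homology ball. Gluing this ball to the $E_8$ plumbing gives a closed smooth spin $4$-manifold of signature $\pm8$. This is impossible, since such signatures are divisible by $16$ (Rokhlin, 1952). ∎

### A.3 Dimension Five

**Proof of Theorem 2 for $d=5$.**

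*Step 1: A planar field.* Choose smooth compactly supported functions $g,b$ on $\mathbb R$ such that:

- $g=1$ on $[-2,2]$, $g>0$ on $(-4,4)$, and $g(t)<0$ for $4<|t|\le5$;
- $b\ge0$, $b=0$ on $[-2,2]$, and $b(t)=1$ for $3\le|t|\le5$.

Put
$$w(s,t)=\big(b(t)\sin 8\pi s,\ g(t)\big).$$
The lines $s\in\frac18\mathbb Z$ are invariant under $w$.

Choose a smooth embedding $j$ of the annulus $(\mathbb R/30\mathbb Z)\times[1,5]$ into the half-plane $\{t\ge1\}$. We require that $j$ be the identity on $[-10,10]\times[1,5]$, and that $\Gamma=j(\{t=1\})$ be the outer boundary of its image. For large $R$, a partition of unity gives a smooth planar field $v$ such that:

- $v=w$ on $[-10,10]\times[-5,5]$, and $v=j_*w$ on the annulus;
- the second component of $v$ is $g(t)$ wherever $t\le0$;
- $v=(0,g(t))$ for $|s|\ge R-1$, and $v=0$ for large $|t|$.

*Step 2: The flow.* Let $\mathcal E$ be the closed simply connected topological $4$-manifold with intersection form $E_8\oplus E_8$, and let $X=\mathcal E\#\overline{\mathcal E}$. The form of $X$ is even, of rank $32$ and signature $0$. By (C7), $X$ is homeomorphic to $\#_{16}(S^2\times S^2)$. We may therefore regard $X\times\mathbb R$ as an open subset of $(0,1)^5$, with $t>0$ on the bounded side of $X=X\times\{0\}$.

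Let $S^3\times(-R,R)\subset X$ be the neck of the connected sum $\mathcal E\#\overline{\mathcal E}$, and call its second coordinate $s$. Extend $s$ by $-R$ on the $\mathcal E$ side and by $R$ on the other side.

On $S^3\times(-R,R)\times\mathbb R$, let $\phi_*$ fix the $S^3$ coordinate and move $(s,t)$ by $v$. On the rest of $X\times\mathbb R$, let it move only $t$, by $\dot t=g(t)$. Extended by the identity, this is a continuous flow supported in the cube.

Both $X$ and $S^3\times\Gamma$ are closed sections, and hence so is
$$Y=\phi^{-1}(S^3\times\Gamma)\cong S^3\times(\mathbb R/30\mathbb Z).$$
We write $s$ also for the circle coordinate of $Y$. The sections $X$ and $Y$ both contain $S^3\times[-10,10]\times\{0\}$, and their coordinates agree there.

Suppose now that $f$ is close to $\phi^1$. Lemma 9 gives smooth manifolds $X',Y'$ and homotopy equivalences $\alpha_X,\alpha_Y$. We derive a contradiction.

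*Step 3: Orbits of $\psi$ almost preserve $s$.* On $X$, let $\bar s$ be $s$ truncated to $[-10,10]$. We claim that, for $f$ close to $\phi^1$,
$$
\begin{aligned}
\alpha_X(x)=\alpha_X(y)&\ \Longrightarrow\ |\bar s(x)-\bar s(y)|<1,\\
\alpha_Y(x)=\alpha_Y(y)&\ \Longrightarrow\ \operatorname{dist}_{\mathbb R/30\mathbb Z}(s(x),s(y))<1 .
\end{aligned}\tag{3}
$$

For $c\in\frac18+\frac14\mathbb Z$ with $|c|\le10-\frac14$, consider the disjoint sets
$$U_c^\pm=\{\pm(s-c)>\tfrac1{16},\ -5<t<-3\}\subset X\times\mathbb R .$$
The field $-v$ points strictly inward along their faces, so they are trapping for the reversed flow. For some $n$, the map $\phi^{-n}$ sends the compact set $X\cap\{\pm(s-c)\ge\frac14\}$ into $U_c^\pm$. There are finitely many $c$, so the same holds for $f^{-n}$ when $f$ is close to $\phi^1$.

By Lemma 8 with time reversed, no $\psi$-orbit meets both of these compact sets. Any two points whose values of $\bar s$ differ by at least $1$ are separated in this way by some $c$. This proves the first implication.

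For $c\in\frac14\mathbb Z/30\mathbb Z$, the set
$$S^3\times j\big(\{|s-c|<\tfrac3{16},\ 3<t<5\}\big)$$
is trapping. Some $\phi^n$, and hence $f^n$, sends $Y\cap\{|s-c|\le\frac18\}$ into it. Two points of $Y$ at circular distance at least $1$ are thus sent into disjoint trapping sets. Lemma 8 gives the second implication.

*Step 4: Regluing.* Let
$$N=\{x\in X:s(x)\le-10\}\ \cup\ \big(S^3\times[-10,\infty)\big),$$
glued along $S^3\times\{-10\}$. This is homeomorphic to $\mathcal E$ minus a point. Let $\sigma:N\to[-10,\infty)$ be $-10$ on the first piece and the second coordinate on the other. It is a proper function.

Map $N$ to $\mathbb R^5$ by the inclusion into $X$ on $\{\sigma\le10\}$, and by the covering projection to $Y$ on $S^3\times[-10,\infty)$. The two rules agree where both apply. Declare $x\sim y$ if their images lie on one $\psi$-orbit and $|\sigma(x)-\sigma(y)|\le1$.

If the images lie on one orbit and $|\sigma(x)-\sigma(y)|\le10$, then this difference is less than $1$, by (3). Hence $\sim$ is an equivalence relation. It is closed, because $X'$ and $Y'$ are Hausdorff. Compact sets have compact saturations, because $\sigma$ is proper. Therefore $\mathcal M=N/\!\sim$ is a connected, locally compact, second countable Hausdorff space, and the quotient map $\varpi:N\to\mathcal M$ is proper.

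For an open interval $J$ of length at most $8$, let $N_J$ be the union of the classes contained in $\sigma^{-1}(J)$. These sets are open and cover $N$. Each $J$ satisfies at least one of the following conditions.

- $J\subset(-\infty,9)$. By (3), $N_J$ is an open subset of $X$ whose classes are entire fibres of $\alpha_X$. Since $\alpha_X$ is a quotient map, $\varpi(N_J)$ is identified with an open subset of $X'$.
- $J\subset(-9,\infty)$. In the same way, $N_J$ embeds in $Y$, and $\varpi(N_J)$ is identified with an open subset of $Y'$.

On overlaps, these identifications match points that represent the same $\psi$-orbit. The smooth structures of $X'$ and $Y'$ both come from small discs transverse to $\psi$, so the transition maps are smooth. They also preserve the transverse orientation. Thus $\mathcal M$ is a smooth oriented $4$-manifold.

*Step 5: The contradiction.* Take $J=(-11,-8)$. Over $\varpi(N_J)$, the map $\varpi$ coincides with $\alpha_X$. It therefore has degree one, for a suitable choice of orientations. A proper map of degree one is onto on fundamental groups and on homology. Hence $\mathcal M$ is simply connected, and $\varpi_*:H_2(N)\to H_2(\mathcal M)$ is onto.

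Every class in $H_2(N)$ is represented in $\{\sigma=-10\}\subset N_J$. The images of two such cycles have the same intersection number in $\mathcal M$ as in $X'$. This equals their intersection number in $X$, because $\alpha_X$ is a homotopy equivalence. So $\varpi_*$ is an isometry, and $\mathcal M$ has intersection form $E_8\oplus E_8$.

Finally, apply the rule defining $\sim$ to the cover $S^3\times\mathbb R$ of $Y$. By (3), the quotient is a connected infinite cyclic cover $\widetilde Y'$ of $Y'$. Outside a compact set, $\mathcal M$ is diffeomorphic to a neighbourhood of one end of $\widetilde Y'$. By (C7), $Y'$ is homeomorphic to $S^3\times S^1$. Hence $\mathcal M$ has one end, homeomorphic to $S^3\times(0,\infty)$, and the deck transformation makes that end smoothly periodic.

By (C8), the form of $\mathcal M$ is diagonalizable over $\mathbb Z$. This is false for the even form $E_8\oplus E_8$. ∎

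**Proof of Theorem 1.** Let $\phi$ be a continuous flow supported in $[0,1]^d$. Conjugate it by a homothety so that it is supported in $[0,1-\delta]^d$, and insert a rescaled copy of $\phi_*$ in $[1-\delta,1]^d$. As $\delta\to0$, the resulting time-one maps converge to $\phi^1$. By Theorem 2, rescaled, none of them lies in the closure of $\mathrm{Flow}_d$. So that closure has empty interior in $\mathrm{CFlow}_d$. ∎

## Appendix B. Proof of the Positive Result

Let $M,\phi,\Omega$ be as in Theorem 4. We may assume $\Omega\neq\emptyset$.

### B.1 Cutting the Orbits

The first lemma adapts the construction of disjoint cross-sections in Bowen and Walters (1972).

**Lemma 10 (Cuts).** *There is a family of pairwise disjoint compact sets $S_i$, locally finite in $\Omega$ and each contained in a cross-section, with the following property. Every forward orbit in $\Omega$ meets the interior of some $S_i$, taken relative to its cross-section.*

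**Proof.** By (C1), there is a locally finite family of flow boxes $\phi^{(-\tau_j,\tau_j)}(\Sigma'_j)$ with $\tau_j\le1$, and there are compact sets $C_j\subset\Sigma'_j$, such that the sets $\phi^{(-\tau_j,\tau_j)}(C_j)$ cover $\Omega$.

Treat $j=1,2,\dots$ in turn. For $y\in C_j$, the arc $\phi^{(-\tau_j,\tau_j)}(y)$ meets the finitely many earlier cuts at finitely many times. Choose another time $t_y\in(-\tau_j,\tau_j)$. Then choose a compact neighbourhood $Q_y$ of $y$ in $\Sigma'_j$ such that $\phi^{t_y}(Q_y)$ misses the earlier cuts.

The interiors of finitely many $Q_y$ cover $C_j$. Perturb their times $t_y$ to be distinct, and add the sets $\phi^{t_y}(Q_y)$ to the family. In the end, every point of $\Omega$ is within time less than $2$ of the interior of a cut. Applying this to $\phi^2(x)$ proves the claim for the forward orbit of $x$. ∎

Put $S=\bigcup_iS_i$. The maximal orbit arcs in $\Omega\setminus S$ will be called **leaves**. The function
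$$\lambda(x)=\min\Big\{1,\ \inf_{t\in\mathbb R}\big(|t|+\operatorname{dist}(\phi^t(x),S)\big)\Big\}$$
is continuous on $\Omega$, vanishes there exactly on $S$, and is $1$-Lipschitz along orbits. Hence $\int dt/\lambda(\phi^t(x))$ diverges at both ends of every leaf. Running along the leaves at speed $\lambda$ therefore defines a continuous flow $\hat\phi$ on $\Omega\setminus S$, for all time.

A **tube** is an open $\hat\phi$-invariant set that is equivariantly homeomorphic to a product $U\times\mathbb R$, with the flow acting by translation.

**Lemma 11 (Tubes).** *Every $x\in\Omega\setminus S$ lies in a tube.*

**Proof.** Let $t_0>0$ be the first time at which the orbit of $x$ meets the interior of a cut. Then $\phi^t(x)\ne x$ for $0<t\le t_0$. Nearby orbits meet that cut at times close to $t_0$.

Fix a cross-section through $x$. We claim that a small open neighbourhood $U$ of $x$ in it is met at most once by each $\hat\phi$-trajectory. Otherwise there are points $y_n\to x$ of the cross-section that return to it, at points tending to $x$, after $\phi$-times $t_n>0$ and without meeting $S$. The $t_n$ are bounded away from $0$, and $\limsup t_n\le t_0$. A limit point $t$ of these times satisfies $\phi^t(x)=x$, a contradiction.

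Thus $(u,t)\mapsto\hat\phi^t(u)$ is injective on $U\times\mathbb R$. It is open near $t=0$, where it reparametrizes a flow box, and hence it is open everywhere. ∎

### B.2 Smoothing the Cut Flow

**Proposition 12 (A Smooth Model).** *Let $E$ be a finite union of tubes, and let $\eta>0$. There are a complete, nowhere zero, smooth vector field $V_0$ on $E$ and a cell-like map $P:M\to M$ such that:*

1. *$P^{-1}(E)=E$, $P$ is the identity outside $E$, and $d_\infty(P,\mathrm{id})\le\eta$;*
2. *$P\circ\mathrm{Flow}(tV_0)=\hat\phi^t\circ P$ on $E$, for all $t$.*

*If $d\le3$, then $P$ is a homeomorphism.*

**Proof.** Write $E=E_1\cup\dots\cup E_n$ with $E_j=U_j\times\mathbb R$.

*Step 1: An equivariant resolution.* We construct a topological manifold $\widetilde E$ with a flow, and an equivariant map $R:\widetilde E\to E$. Over each $E_j$ it will have the form
$$r_j\times\mathrm{id}:\ \widetilde E_j=N_j\times\mathbb R\longrightarrow U_j\times\mathbb R ,$$
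where $r_j$ is a resolution. If $d\le3$, take $R=\mathrm{id}$, by (C1).

Let $d\ge6$, and suppose that $R$ has been built over $E_1\cup\dots\cup E_{j-1}$. This union meets $E_j$ in a set $U'\times\mathbb R$, with $U'\subset U_j$ open. Put $N'=R^{-1}(U'\times\{0\})$. In each earlier tube $\widetilde E_i$, the set $N'$ is the graph of a continuous function on an open subset of $N_i$. So $N'$ is a manifold and $R:N'\to U'$ is a resolution. The flow identifies $R^{-1}(U'\times\mathbb R)$ with $N'\times\mathbb R$.

By (C3), there is a resolution $r:N_j\to U_j$. Give $U_j$ a proper metric. The uniqueness statement in (C3), applied over $U'$, gives a homeomorphism $h:r^{-1}(U')\to N'$ with
$$\operatorname{dist}\big(Rh(y),r(y)\big)<\min\big\{1,\ \tfrac12\operatorname{dist}(r(y),U_j\setminus U')\big\}.$$
Define $r_j=Rh$ on $r^{-1}(U')$, and $r_j=r$ elsewhere. The inequality makes $r_j$ continuous and proper. Each of its fibres is homeomorphic to a fibre of $R$ or of $r$. So $r_j$ is a resolution.

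Attach $N_j\times\mathbb R$ by $h\times\mathrm{id}$, and extend $R$ by $r_j\times\mathrm{id}$. The result is Hausdorff: points with different images are separated in $E$, and points with the same image lie in one tube. Properness is local on the target, so $R$ is cell-like.

*Step 2: A smooth structure for which the flow is smooth.* Call a homeomorphism $H:\widetilde E\to E$ *admissible* if, for all $y$,
$$\operatorname{dist}(H(y),R(y))<\min\big\{\eta,\ \tfrac12\operatorname{dist}(R(y),M\setminus E)\big\}. \tag{4}$$
An admissible $H_0$ exists by (C2). For $d\le3$, take the identity.

We construct admissible maps $H_j$ such that the flow on $G_j=\widetilde E_1\cup\dots\cup\widetilde E_j$ is smooth for the structure $\Theta_j$ pulled back from $E$ by $H_j$.

Suppose that $H_{j-1}$ is given, and write $G_{j-1}\cap\widetilde E_j=N'\times\mathbb R$. On this set the action is free, proper and $\Theta_{j-1}$-smooth. It is therefore a smooth principal bundle over a smooth structure $\rho$ on $N'$.

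Approximate the zero section by a smooth section, so finely that the latter is the graph of a function extending continuously by $0$ to $N_j$. Translate the $\mathbb R$ coordinate of $\widetilde E_j$ by this function. We then have $\Theta_{j-1}=\rho\times\mathbb R$ on $N'\times\mathbb R$.

Next we extend $\rho$ to a smooth structure $\rho'$ on $N_j$. The structures $\Theta_{j-1}$ on $G_{j-1}$ and $\rho'\times\mathbb R$ on $\widetilde E_j$ then define a structure $\Theta'$ on $G_j$ for which the flow is smooth. We also need a diffeomorphism $g:(G_j,\Theta')\to(G_j,\Theta_{j-1})$ that finely approximates the identity.

- If $d\ge6$, then (C4) gives $\rho'$ together with a concordance from $\Theta_{j-1}$ to $\rho'\times\mathbb R$ on $\widetilde E_j$ that is constant on $N'\times\mathbb R$. Extend it by the constant concordance on $G_{j-1}$. The second part of (C4) now gives $g$.
- If $d\le3$, take any smooth structure on $N_j$. By (C5), its restriction to $N'$ pulls back to $\rho$ under a homeomorphism of $N'$ that extends by the identity to $N_j$. Pulling back by this extension gives $\rho'$. A second application of (C5) gives $g$.

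If $g$ is close enough to the identity, it extends by the identity to $\widetilde E$, and $H_j=H_{j-1}\circ g$ is admissible. This completes the induction.

Let $V_0$ generate the smooth flow carried to $E$ by $H_n$, and put $P=R\circ H_n^{-1}$. By (4), $P$ extends continuously by the identity to $M$. ∎

### B.3 Closing the Cuts

Fix a compact set $K\subset\Omega$ and a compact neighbourhood $K'\subset\Omega$ of $\phi^{[0,1]}(K)$. Let $S_1,\dots,S_k$ be the cuts that meet $K'$. Choose $\tau\le1$ and disjoint flow boxes $B_i=\Sigma_i\times(-\tau,\tau)$ with $S_i\subset\Sigma_i$. We take each $B_i$ relatively compact in a larger flow box that meets $S$ only in $S_i$.

Every point of $(K'\cup\bigcup_iB_i)\setminus S$ lies on a leaf through the compact set
$$\Big(K'\setminus\bigcup_iB_i\Big)\cup\bigcup_i\phi^{\pm\tau/2}(\overline{\Sigma_i})\ \subset\ \Omega\setminus S.$$
By Lemma 11, a finite union $E$ of tubes contains this set. Then $O=E\cup S_1\cup\dots\cup S_k$ is open and contains $K'$ and every $B_i$.

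All these choices are now fixed. Only then do we choose $0<\eta<\tau/4$ and apply Proposition 12. Take a smooth function $\nu>0$ on $E$ with $|\nu\cdot(\lambda\circ P)-1|<\eta$, and put $V_1=\nu V_0$. The map $P$ sends each $V_1$-trajectory onto a leaf. The leaf is traversed at a speed between $1-\eta$ and $1+\eta$, measured in $\phi$-time.

On $P^{-1}(B_i)$, write $P=(p,\theta)$ with $p\in\Sigma_i$ and $|\theta|<\tau$. Along $V_1$, the function $p$ is constant, and $\theta$ has a continuous derivative within $\eta$ of $1$.

**Lemma 13 (Closing One Cut).** *For each $i\le k$ there are a compact neighbourhood $W_i\subset P^{-1}(B_i)\cap\{|\theta|<\eta\}$ of $S_i$ and a smooth field on $W_i$ that equals $V_1$ near $\partial W_i$, with the following property. Every trajectory in $W_i$ enters where $\theta<0$ and leaves where $\theta>0$. It stays for time less than $3\eta$, and its image under $p$ has diameter less than $\eta$.*

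**Proof.** Write $C=S_i$, $\Sigma=\Sigma_i$ and $B'=P^{-1}(B_i)$. Note that $P^{-1}(C)=C$ and $B'\setminus C\subset E$.

*Step 1: A cobordism around the cut.* Mollify $\theta$ in flow charts of $V_1$ and use a partition of unity (Wilson, 1969). This gives a smooth function $\vartheta$ on $B'\setminus C$ with $|\vartheta-\theta|<\eta/4$ and $V_1\vartheta>0$.

The smooth hypersurface $N^\pm=\{\vartheta=\pm\eta/2\}$ meets each trajectory arc of $\{\pm\theta>0\}$ exactly once. Sliding along these arcs identifies $p:N^\pm\to\Sigma$ with the restriction of $P$ over $\Sigma\times\{\pm\tau/2\}$. So both maps $p|_{N^\pm}$ are cell-like.

Let $L=C\cup\{|\vartheta|\le\eta/2\}$. It contains the neighbourhood $\{|\theta|<\eta/4\}$ of $C$, and $p|_L$ is proper. Over $\Sigma\setminus C$, the set $L$ is a smooth product, made of trajectory arcs from $N^-$ to $N^+$.

Choose a compact smooth submanifold with boundary $A^-\subset N^-$, of codimension zero, whose interior contains $N^-\cap p^{-1}(C)$. Let $W$ be the union of $L\cap p^{-1}(C)$ and the arcs of $L$ that start in $A^-\setminus p^{-1}(C)$. By properness, $W$ coincides with $L$ over a neighbourhood of $C$ in $\Sigma$.

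Hence $W$ is a compact smooth cobordism from $A^-$ to $A^+=W\cap N^+$, with $C$ in its interior. Its side consists of the arcs starting in $\partial A^-$. These arcs, parametrized by $\vartheta$, give the side a product structure.

*Step 2: A thin product structure.* We claim that this product structure extends to a diffeomorphism $F:A^-\times[0,1]\to W$ with
$$\operatorname{diam}\,p\big(F(\{a\}\times[0,1])\big)<\eta/2\qquad\text{for all }a\in A^-. \tag{5}$$

Let $d\ge6$. Collapse to a point each arc of $W$ over $\Sigma\setminus C$, and each set $W\cap p^{-1}(c)$ with $c\in C$. This equivalence relation is closed, so we obtain a map $q:W\to Z$ onto a compact metrizable space.

As $\theta\to0$ with $p=c\in C$, points of $B'$ tend to $c$, because $P$ is proper and $P^{-1}(c)=\{c\}$. So $W\cap p^{-1}(c)$ consists of the cones on the two sets $N^\pm\cap p^{-1}(c)$, joined at their common vertex $c$. Thus every fibre of $q$ is contractible. The fibres of $q|_{A^\pm}$ are points or fibres of $p|_{N^\pm}$. Therefore $q$, $q|_{A^-}$ and $q|_{A^+}$ are all cell-like.

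The space $Z$ is the union of a closed copy of $C$ and an open copy of $A^-\setminus p^{-1}(C)$. It is therefore finite-dimensional, and it is an ANR by (C2). Since $p$ factors continuously through $q$, (C6) gives (5).

Let $d\le3$. Now $P$ is a homeomorphism, so every fibre of $p|_W$ is an arc. Along these arcs we have the increasing coordinates $\theta$ and, away from $p^{-1}(C)$, $\vartheta$. Normalize each to run from $0$ to $1$. Combine them convexly, with weights that are constant on arcs, using only $\vartheta$ near the side and only $\theta$ near $p^{-1}(C)$.

This gives a homeomorphism $A^-\times[0,1]\to W$ that is a diffeomorphism near the side and sends vertical lines to fibres of $p$. Approximating it by (C5) gives (5).

*Step 3: The field.* Use the coordinates $(a,t)$ given by $F$. Near $\partial W$ the field $V_1$ has positive $t$-component, and on the side it is vertical. Let $\kappa:W\to[0,1]$ be smooth, equal to $1$ near $\partial W$, and supported in a thin neighbourhood of $\partial W$. Consider the field
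$$\kappa V_1+(1-\kappa)\partial_t .$$
Divided by its $t$-component, it has the form $\partial_t+\zeta$ with $\zeta$ horizontal. The term $\zeta$ vanishes outside the support of $\kappa$. Its norm is at most a constant, independent of $\kappa$, times the smaller of $1$ and the distance to the side.

Hence $\int_0^1\sup_a|\zeta(a,t)|\,dt\to0$ as the neighbourhood shrinks. Every trajectory thus runs from $A^-$ to $A^+$ and stays as close as we wish to a vertical line. By (5), we may arrange that its $p$-diameter is less than $\eta$.

On the side, $\theta$ changes by less than $3\eta/2$ at speed at least $1/2$. So the arcs on and near the side are crossed in time less than $3\eta$. Multiply the field by a smooth function that is at least $1$, equals $1$ near $\partial W$, and is very large on a sufficiently large compact subset of the interior. Then the remaining arcs are also crossed in time less than $3\eta$. ∎

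Let $V_\eta$ be the smooth field on $O$ that is given by Lemma 13 on each $W_i$ and equals $V_1$ elsewhere.

**Lemma 14 (Convergence).** *For small $\eta$, every $V_\eta$-trajectory $\gamma$ starting in $K$ exists on $[0,1]$. As $\eta\to0$, we have $\operatorname{dist}(\gamma(t),\phi^t(\gamma(0)))\to0$, uniformly in $\gamma(0)\in K$ and $t\in[0,1]$.*

**Proof.** Let $\omega(r)=\sup_{|t|\le r}d_\infty(\phi^t,\mathrm{id})$, and let $m$ be a common modulus of continuity of the maps $\phi^t$ with $|t|\le1$. For as long as $\gamma$ exists and $t\le1$, put
$$z(t)=P(\gamma(t)),\qquad e(t)=\operatorname{dist}\big(z(t),\phi^t(\gamma(0))\big).$$
Then $e(0)\le\eta$, and the error evolves as follows.

- During a visit of $\gamma$ to some $W_i$, the point $z$ moves by at most $\eta+2\omega(\eta)$, in time less than $3\eta$. So $e$ grows by at most $\eta+3\omega(3\eta)$.
- Between visits, $z$ follows a $\phi$-orbit at a speed within $\eta$ of $1$. So an initial error $e$ becomes at most $m(e)+\omega(\eta)$.

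After a visit to $W_i$, the point $z$ must reach the top of $B_i$ before another visit can begin. This takes time at least $(\tau-\eta)/(1+\eta)\ge\tau/2$. There are thus at most $1+2/\tau$ visits, a bound independent of $\eta$.

It follows that $\sup e\to0$ uniformly. Since $\operatorname{dist}(z,\gamma)\le\eta$, the trajectory stays in the compact set $K'\subset O$ for small $\eta$. It therefore exists up to time $1$. ∎

### B.4 Conclusion of the Proof

**Proof of Theorem 4.** The set
$$K_0=\{x:\operatorname{diam}\phi^{[0,1]}(x)\ge\varepsilon/2\}$$
is a compact subset of $\Omega$. Choose a smooth $\chi:M\to[0,1]$ with compact support $K\subset\Omega$, equal to $1$ near $\phi^{[0,1]}(K_0)$. Construct $V_\eta$ for this $K$, and let $V=\chi V_\eta$, extended by zero.

Take $\eta$ so small that the error in Lemma 14 is below $\varepsilon/4$, and that trajectories from $K_0$ stay in $\{\chi=1\}$ up to time $1$. Let $0\le t\le1$.

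- If $x\in K_0$, then its $V$-trajectory is its $V_\eta$-trajectory, and the error is below $\varepsilon/4$.
- If $x\in K\setminus K_0$, then $\mathrm{Flow}(tV)(x)$ is the point reached by $V_\eta$ at some time $t'\in[0,t]$. It is within $\varepsilon/4$ of $\phi^{t'}(x)$, which is within $\varepsilon/2$ of $\phi^t(x)$.
- If $x\notin K$, then $\mathrm{Flow}(tV)(x)=x$, which is within $\varepsilon/2$ of $\phi^t(x)$. ∎

**Proof of Theorem 3.** Rescale time so that $T=1$. Here $\Omega\subset(0,1)^d$. Take $V$ from Theorem 4, with accuracy $\varepsilon/2$.

Let $\Phi$ be the piecewise linear interpolant of $V$ on a fine triangulation. It is compactly supported in $(0,1)^d$ and has finitely many linear pieces, so it is a ReLU MLP (Arora et al., 2018). Grönwall's inequality gives
$$d_\infty\big(\mathrm{Flow}(t\Phi),\mathrm{Flow}(tV)\big)\le e^{\operatorname{Lip}(V)}\|\Phi-V\|_\infty,\qquad 0\le t\le1 .$$
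The right-hand side is below $\varepsilon/2$ once the mesh is small enough. ∎

## Appendix C. Additional Geometric and Topological Background

**(C1) Cross-sections.** Every non-fixed point of a continuous flow lies on a cross-section with an arbitrarily small flow box (Whitney, 1933). On a manifold of dimension at most $3$, cross-sections are topological manifolds (Whitney, 1938; Wilder, 1949).

**(C2) Cell-like maps.** A finite-dimensional cell-like image of a compact manifold, possibly with boundary, is an ANR. The map restricts to a homotopy equivalence over each open set (Lacher, 1969; Daverman, 1986). A cell-like map between manifolds of the same dimension $\ge5$ can be finely approximated by homeomorphisms (Siebenmann, 1972).

**(C3) Resolutions.** If $U\times\mathbb R$ is a manifold of dimension $\ge6$, then $U$ has a resolution. Given two resolutions $r:N\to U$ and $r':N'\to U$ and a continuous $\mu:U\to(0,\infty)$, there is a homeomorphism $h:N\to N'$ with $\operatorname{dist}(r'h(y),r(y))<\mu(r(y))$ for all $y$ (Quinn, 1979, §3.2; see also Quinn, 1987).

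**(C4) Product structures.** A *concordance* between two smooth structures on $G$ is a smooth structure on $G\times[0,1]$ that restricts to them at the two ends. It is *constant* on an open subset of $G$ if it is a product there.

Let $N$ be a topological manifold of dimension $\ge5$. Let $\Theta$ be a smooth structure on $N\times\mathbb R$ that equals $\rho\times\mathbb R$ over an open set $N'\subset N$. Then $\rho$ extends to a smooth structure $\rho'$ on $N$ such that $\Theta$ is concordant to $\rho'\times\mathbb R$, by a concordance that is constant on $N'\times\mathbb R$.

If two smooth structures on a manifold of dimension $\ge5$ are concordant, then the identity can be finely approximated by diffeomorphisms from one to the other. These two statements are Theorems 5.1 and 4.1 of Kirby and Siebenmann (1977, Essay I).

**(C5) Low dimensions.** Every topological manifold of dimension $\le3$ has a smooth structure. A homeomorphism between smooth manifolds of dimension $\le3$, possibly with boundary, can be finely approximated by diffeomorphisms. If it is already a diffeomorphism near a closed set, it need not be changed near that set (Munkres, 1960; Moise, 1977).

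**(C6) Thin $h$-cobordisms.** Let $(W;A^-,A^+)$ be a compact smooth cobordism of dimension $\ge6$ between manifolds with boundary, with a product structure on its side. Let $q:W\to Z$ be a map to a finite-dimensional compact metric ANR, constant on the product lines of the side. Suppose that $q$, $q|_{A^-}$ and $q|_{A^+}$ are cell-like. Then, for every $\eta>0$, the product structure extends to a diffeomorphism $A^-\times[0,1]\to W$ whose lines have $q$-images of diameter less than $\eta$.

This is a special case of the thin $h$-cobordism theorem, relative to the side (Quinn, 1979, Theorem 2.7). Indeed, by (C2), the inclusions $A^\pm\subset W$ are homotopy equivalences over every open subset of $Z$. Pushing a fine triangulation into $A^\pm$, one skeleton at a time, gives deformation retractions with arbitrarily small tracks in $Z$. The local fundamental groups are trivial because $q$ is cell-like, so there is no torsion obstruction.

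**(C7) Topological $4$-manifolds.** Every even unimodular form is the intersection form of a closed simply connected topological $4$-manifold, unique up to homeomorphism. Every homology $3$-sphere bounds a contractible topological $4$-manifold whose double is $S^4$ (Freedman, 1982). A closed $4$-manifold homotopy equivalent to $S^3\times S^1$ is homeomorphic to it (Freedman and Quinn, 1990, §10.7).

**(C8) Periodic ends.** Let $\mathcal M$ be a smooth simply connected $4$-manifold with one end. Suppose that the end has a neighbourhood $G$ homeomorphic to $S^3\times(0,\infty)$, with a smooth embedding $h:G\to G$ such that the sets $h^n(G)$ form a basis of neighbourhoods of the end. If the intersection form of $\mathcal M$ is definite, then it is diagonalizable over $\mathbb Z$ (Taubes, 1987, Theorem 1.4; for this formulation see Meniño Cotón and Schweitzer, 2018).

## Appendix D. Proofs of Corollaries

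**Proof of Corollary 5.** By rescaling time, the union of the one-parameter subgroups is $\mathrm{CFlow}_d$. Now apply (2) and Theorems 1 and 3. ∎

**Proof of Corollary 6.** Take the complement in $\mathrm{CFlow}_5$ of the closure of $\mathrm{Flow}_5$. It is open and dense by Theorem 1. By Rouhvarzi and Kratsios (2025, Theorem 4), every element of $\mathcal H_5([0,1]^5)$ is a uniform limit of compositions of ReLU Neural ODEs. ∎

**Proof of Corollary 7.** Choose a continuous function $\chi$ on $\mathbb R^{6-d}$, supported in $(0,1)^{6-d}$, with $\chi(\frac12,\dots,\frac12)=1$. Apply Theorem 3 to the flow $(x,y)\mapsto(\phi^{\chi(y)t}(x),y)$, which is supported in $[0,1]^6$. ∎
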